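\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Mem}{\mathsf{Mem}}
\newcommand{\tot}{\mathrm{tot}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\sn}{sn}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{\bf Generalization in Intrinsic Associative Memory:\\
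A Pythagorean Law, Exact Storage, and Emergent Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An associative memory that stores its training data exactly can also hold
accurate copies of data it has never seen. We prove this for Epanechnikov
memory on Riemannian manifolds. The main results hold in every dimension and
for every data law under which a kernel support is unlikely to contain a
pattern. Let $h$ be the kernel radius. If a test point has $k$ patterns within
distance $h\sqrt{1+1/(100k)}$, then with high probability their intrinsic mean
is an exact memory within $1.2h/\sqrt k$ of that point. In constant curvature
the error obeys a Pythagorean law: when the nearest patterns lie at distance
$\rho$, the distance to the nearest memory is, to leading order as
$\rho\downarrow h$, the third side of a right triangle with hypotenuse $\rho$
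and leg $h$. For data observed under high-dimensional noise, one bandwidth
therefore retains \emph{every} training pattern while the high-order emergent
memories converge to the clean data manifold. For $e^{\alpha m}$ uniform
patterns on $S^m$, we find the growth rate of the number of memories at every
noncritical load. Below capacity they approximate fresh samples at Shannon's
covering bound, so no set of the same size does asymptotically better.
\end{abstract}

\section{Introduction}

Dense associative memories store patterns as local minima of an energy and can
hold exponentially many of them \citep{krotov,demircigil,ramsauer,lucibello}.
Their energies can also have minima that were never stored. Classical theory
treats such mixture states as errors \citep{amit}, while recent work sees in
them the onset of generalization \citep{negri,kalaj,pham}. \citet{hoover} asked
whether a single associative memory can memorize perfectly and generalize at
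the same time. They proposed the Epanechnikov energy, in which exact copies of
the patterns coexist with additional \emph{emergent} memories, and gave
experimental evidence that the latter resemble data.

\citet{bs} carried this energy to Riemannian manifolds and determined its
storage capacity. For random data on a fixed manifold, their results point to a
negative answer. Only a Poisson number of memories emerge at the storage
threshold, and no bandwidth both retains all patterns and estimates the density
consistently. They also caution that a memory can be far from the training set
without being statistically useful. This leaves two questions. Where are the
emergent memories relative to unseen data? How many does a random sample create
in high dimension?

We answer both. The answer to the first is the same for every data law. Suppose
that the kernel radius $h$ is small enough that any given kernel support is
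probably empty, and that the nearest patterns to a test point $x$ lie at
distance $\rho$, slightly above $h$. In flat space we show that
\[
 d(x,\text{memories})^2\;\approx\; d(x,\text{training set})^2-h^2 .
\]
In high dimension, $h$ can be brought very close to $\rho$ before storage
fails. A point far from every training pattern then has a memory almost on top
of it, although the kernel density estimate at that point is zero.

We make the following contributions.
\begin{itemize}[leftmargin=*,noitemsep]
\item \textbf{A distribution-free law of generalization.}
On manifolds of bounded curvature, nearest-neighbor means are exact memories.
The failure probability is explicit, and all constants are absolute. In
constant curvature we identify the error to leading order
(Section~\ref{sec:law}, Theorems~\ref{thm:knn} and~\ref{thm:pyth}).

\item \textbf{Exact storage with vanishing error.}
For noisy observations of an unknown set, every observation is recalled in one
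step from a ball of fixed radius, while the high-order memories converge to the
set in Hausdorff distance. This answers the question of \citet{hoover}
affirmatively, with generalization understood as recovery of the clean support.
A second application reconstructs almost all of the hypercube from an
exponentially small fraction of its vertices (Section~\ref{sec:storage},
Theorem~\ref{thm:noisy}, and Corollary~\ref{cor:binary}).

\item \textbf{The emergent capacity of random data.}
On high-dimensional spheres we give an exact formula for the exponential number
of memories below capacity and prove that they cover the data optimally. Above
capacity the logarithm of their number is of order $m^2$, with an explicit
constant (Section~\ref{sec:count} and Theorem~\ref{thm:count}).
\end{itemize}

Appendix~\ref{app:related} compares these results with earlier work and credits
the ideas used in the proofs.

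\section{Intrinsic memory and the memorization regime}\label{sec:model}

We use the geodesic energy of \citet{bs}, which in $\R^m$ is the energy of
\citet{hoover}. Proofs are deferred to the appendices.

\paragraph{Model.}
Let $(\M,g)$ be a complete connected Riemannian manifold of dimension $m$.
Write $B_r(x)$ for the closed ball of radius $r$ about $x$, and put
$q_p=d(\cdot,p)^2/2$. The patterns $X_1,\ldots,X_N$ are independent with an
arbitrary Borel law $\nu$. For $h<\inj(\M)$, $\beta=2/h^2$, and
$\epsilon\ge0$, the score and energy are
\[
 S(x)=\epsilon+\sum_{i=1}^N\bigl(1-d(x,X_i)^2/h^2\bigr)_+,
 \qquad E(x)=-\beta^{-1}\log S(x).
\]
The active set is $A(x)=\{i:d(x,X_i)<h\}$. A mean-shift step sends $x$ to
$\exp_x\bigl(|A(x)|^{-1}\sum_{i\in A(x)}\log_xX_i\bigr)$ \citep{subbarao}. It
returns $X_i$ when $A(x)=\{i\}$.

\paragraph{Memories and their order.}
A \emph{memory} is a nondegenerate local minimum near which $E$ is $C^2$. In
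every setting below, $\Hess q_p\succ0$ on $B_h(p)$. A pattern at distance
exactly $h$ puts a convex kink in $S$, and away from such kinks
$\grad S=\beta\sum_{i\in A(x)}\log_xX_i$. Hence, as in \citet[Section~4.1]{bs},
$x$ is a memory if and only if
\begin{equation}
 A(x)\ne\varnothing,\qquad d(x,X_i)\ne h\ \text{ for all }i,\qquad
 \sum_{i\in A(x)}\log_xX_i=0.
 \label{eq:memory}
\end{equation}
We call $|A(x)|$ its \emph{order}. Let $\Mem$ be the set of memories, $N_\tot$
their number, and $\Mem_k$ the set of those of order at least $k$. A pattern is
\emph{retained} if it is a memory. The intrinsic mean $c_I$ of a set of indices
is the minimizer of $F_I=\sum_{i\in I}q_{X_i}$; it is unique wherever we use it.

\paragraph{When does the memory memorize?}
Define the concentration function
\[
 Q(h)=\sup_{y\in\M}\nu(B_h(y)).
\]
The \emph{memorization regime} is $NQ(h)\ll1$. Any given pattern is isolated,
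and so retained, with probability at least $1-NQ(h)$. On a uniformly sampled
sphere, $NQ(h)\to0$ is exactly the condition for typical-pattern retention
\citep[Section~3]{bs}.

\paragraph{When does it generalize?}
Let $\rho_k(x)$ be the distance from a test point $x$ to its $k$th nearest
pattern. A table of the training data represents $x$ with error $\rho_1(x)$,
and the memory represents it with error $d(x,\Mem)$. We want the second error
to vanish on a target set on which the first does not. We also want the
high-order memories to stay near that set. Test points are deterministic or
independent of the sample.

\section{Generalization: nearest neighbors, curvature, and a Pythagorean law}
\label{sec:law}

\subsection{Nearest-neighbor means are memories}

\begin{assumption}[Bounded geometry at the kernel scale]\label{ass}
We have $\inj(\M)>4h$, and $0.95\,g\preceq\Hess q_p\preceq1.05\,g$ on
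$B_{4h}(p)$ for every $p$.
\end{assumption}

By Hessian comparison, the second condition holds if all sectional curvatures
are at most $1/(160h^2)$ in absolute value. Dimension plays no role, and $\R^m$
satisfies the assumption for every $h$.

\begin{theorem}[Distribution-free emergence]\label{thm:knn}
Suppose Assumption~\ref{ass} holds. Fix any law $\nu$, any $x\in\M$, and an
integer $k\ge2$. Put
\[
 R=h\sqrt{1+1/(100k)},\qquad \mathcal P=\{i:d(x,X_i)\le R\}.
\]
Call a $k$-subset $A\subseteq\mathcal P$ \emph{successful} if $c_A$ is a memory
with active set $A$ and
\[
 d(x,c_A)\le\frac{1.2\,h}{\sqrt k},\qquad
 \min_{i\le N}d(c_A,X_i)\ge\Bigl(1-\frac{1.3}{\sqrt k}\Bigr)h .
\]
\begin{enumerate}[label=(\alph*),noitemsep]
\item Outside an event of probability at most $4NQ(h)$, if
$|\mathcal P|\ge k$ then the $k$ nearest neighbors of $x$, with ties broken at
random, form a successful set.
\item Outside an event of probability at most $8NQ(h)$, at least half of the
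$k$-subsets of $\mathcal P$ are successful.
\item For every configuration,
$d(x,\Mem)^2\ge\min\{h^2,(\rho_1(x)^2-h^2)/1.05\}$.
\end{enumerate}
\end{theorem}

Parts (a) and (c) match up to a constant factor when $\rho_1(x)^2-h^2$ and
$\rho_k(x)^2-h^2$ are both of order $h^2/k$. By part (b), if
$|\mathcal P|\ge2k$ then at least $2^{k-1}$ distinct memories lie this close
to $x$.

\paragraph{Why memorization produces emergence.}
Suppose a neighbor of $x$ were appreciably aligned with the other neighbors.
It would then lie in a ball of radius $h$ whose center is determined by those
others, which is unlikely when $NQ(h)$ is small. So the condition that protects
the stored patterns also makes each neighbor nearly orthogonal to the sum of
the rest. Averaging now has two effects on the squared distance from a member
to the mean. The other members add about $h^2/k$, and the member's own pull
removes about $2h^2/k$. The net gain brings all $k$ members inside the kernel
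radius, even though none is active at $x$.

\subsection{The sharp law in constant curvature}

Let $\M$ be $S^m$, $\R^m$, or $\mathbb H^m$, of curvature $\kappa=1,0,-1$, and
let $\sn r$ be $\sin r$, $r$, or $\sinh r$, respectively. For $r\le\rho$, with
$\rho<\pi/2$ on the sphere, let $\ell=\ell(\rho,r)$ be the third side of a
right triangle with hypotenuse $\rho$ and leg $r$. In the three geometries,
\[
 \cos\rho=\cos r\cos\ell,\qquad \rho^2=r^2+\ell^2,\qquad
 \cosh\rho=\cosh r\cosh\ell .
\]
The next result does not need Assumption~\ref{ass}.

\begin{theorem}[Pythagorean law]\label{thm:pyth}
Let $0<h<\rho$, with $\rho<\pi/2$ on the sphere. Suppose that
$u=\sn^2\rho/\sn^2h-1$ is less than one, and define $h_-<h$ by
$\sn h_-=\sqrt{1-u^2}\,\sn h$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item For every configuration, $\rho_1(x)\ge\rho$ implies
$d(x,\Mem)\ge\ell(\rho,h)$.
\item For each $\eps>0$ there is $K=K(\kappa,h,\rho,\eps)$ such that the
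following holds for all $m$, $\nu$, $N$, and $x$. Outside an event of
probability at most $2^KNQ(h)$, if $\rho_K(x)\le\rho$ then a memory of order at
least $1/u$ lies within $\ell(\rho,h_-)+\eps$ of $x$.
\end{enumerate}
The two bounds satisfy $\sn\ell(\rho,h_-)\le(1-u)^{-1/2}\sn\ell(\rho,h)$.
\end{theorem}

Consider any sequence of problems in which $NQ(h)\to0$ and $\rho_K(x)\to\rho$
in probability for each fixed $K$. The second condition is the usual
concentration of distances in high dimension. Then, in probability,
\begin{equation}
 \sn\ell(\rho,h)-o(1)\;\le\;\sn d(x,\Mem)\;\le\;
 \frac{\sn\ell(\rho,h)}{\sqrt{1-u}}+o(1).
 \label{eq:law}
\end{equation}
The ratio of the two bounds tends to one as $\rho\downarrow h$. The data law
enters only through $\rho$.

\paragraph{How curvature enters.}
As $\rho\downarrow h$, the squared error $\ell(\rho,h)^2$ is asymptotic to
$2(\rho-h)$ times $\tan h$ on the sphere, $h$ in flat space, and $\tanh h$ in
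hyperbolic space. For a given radius and a given small gap, negative curvature
reduces the error and positive curvature increases it.

\section{Exact storage with vanishing error}\label{sec:storage}

\subsection{Noisy observations of an unknown set}

Let $\mu$ be a probability measure on $\M$ with support $\mathcal Z$. The
patterns are $X_i=\exp_{Z_i}V_i$, where the $(Z_i,V_i)$ are independent copies
of a pair $(Z,V)$ with $Z\sim\mu$ and $V\in T_Z\M$. We say that the noise has
size $\sigma$ and effective dimension $D$ if, for all unit $e\in T_Z\M$ and
$0<t<1$,
\begin{equation}
 \P\bigl(\ip Ve>t\sigma\mid Z\bigr)\le e^{-Dt^2/2},\qquad
 \P\bigl(\bigl|\norm V^2-\sigma^2\bigr|>t\sigma^2\mid Z\bigr)\le2e^{-Dt^2/8}.
 \label{eq:noise}
\end{equation}
Gaussian noise of covariance $\sigma^2I/m$ and uniform noise of length $\sigma$
both satisfy this with $D=m$.

\begin{theorem}[Perfect memorization with generalization]\label{thm:noisy}
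There is an absolute constant $C$ with the following property. Let $k\ge2$ be
an integer, let $h^2=(1-\frac1{200k})\sigma^2$, and suppose
Assumption~\ref{ass} and~\eqref{eq:noise} hold. Suppose also that
\[
 D\ge Ck^2\log N,\qquad
 \mu\bigl(B_{\sigma/(50\sqrt k)}(z)\bigr)\ge C\,\frac{k+\log N}{N}
 \quad\text{for all }z\in\mathcal Z .
\]
Then with probability at least $1-1/N$ all of the following hold.
\begin{enumerate}[label=(\alph*),noitemsep]
\item Every pattern $X_i$ is retained, and every query in $B_{\sigma/5}(X_i)$
retrieves it exactly in one step.
\item Every pattern is at distance at least $0.9\sigma$ from $\mathcal Z$.
\item Every point of $\mathcal Z$ has at least $2^{k-1}$ memories of order $k$
within distance $1.3\sigma/\sqrt k$.
\item For every $j$, every memory of order $j$ is within $6\sigma/\sqrt j$ of
$\mathcal Z$.
\end{enumerate}
In particular, the Hausdorff distance between $\Mem_k$ and $\mathcal Z$ is at
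most $6\sigma/\sqrt k$.
\end{theorem}

\paragraph{Rates.}
Fix $\sigma$, and suppose $\mu(B_r(z))\ge cr^s$ for $z\in\mathcal Z$ and
$r\le\sigma$. This holds for a density bounded below on a compact
$s$-dimensional submanifold. Taking $k$ to be a small multiple of
$\min\{N^{2/(s+2)},\sqrt{D/\log N}\}$ gives Hausdorff error
\[
 O\bigl(N^{-1/(s+2)}+(\log N/D)^{1/4}\bigr).
\]
It vanishes whenever $N\to\infty$ and $\log N=o(D)$, while the training set
stays a fixed distance from $\mathcal Z$. The incompatibility theorem of
\citet{bs} does not apply, since it concerns density estimation in fixed
dimension.

\paragraph{Most memories are accurate.}
A memory is the mean of its active set, so at most $N^j$ memories have order at
most $j$. Take $j=\lfloor k/(2\log_2N)\rfloor$. By (c) and (d), all but a
fraction $2^{1-k/2}$ of \emph{all} memories lie within
$9\sigma\sqrt{(\log_2N)/k}$ of $\mathcal Z$.

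\subsection{Unseen binary patterns}

The target can also be the support of the training law itself. Let
$\mathcal C=\{\pm n^{-1/2}\}^n\subset S^{n-1}$. For $0<\alpha<\log2$, define
$\rho\in(0,\pi/2)$ by $\mathcal I(\cos\rho)=\alpha$, where
$\mathcal I(s)=\frac{1+s}2\log(1+s)+\frac{1-s}2\log(1-s)$.

\begin{corollary}[Reconstruction of the hypercube]\label{cor:binary}
Let $\nu$ be uniform on $\mathcal C$ and let $n^{-1}\log N\to\alpha$. For every
$\gamma>0$ there are $k$ and $h_0<\rho$ such that, for each fixed
$h\in(h_0,\rho)$, the following hold with probability tending to one. All but
an exponentially small fraction of the patterns are retained. Every point of
$\Mem_k$ is within $\gamma$ of $\mathcal C$. All but a vanishing fraction of
the points of $\mathcal C$ are within $\gamma$ of $\Mem_k$ and at distance
$\rho+o(1)$ from the training set.
\end{corollary}

The energy is rotation equivariant and has no knowledge of the coordinate axes,
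so the binary structure is inferred from the sample.

\section{Emergent memories: counts and optimal covering}\label{sec:count}

Let $\nu$ be uniform on $S^m$, fix $0<h<\pi/2$, and let $m\to\infty$ with
$m^{-1}\log N\to\alpha\in(0,\infty)$. Write $p_m(r)=\nu(B_r(x))$, so that
$m^{-1}\log p_m(r)\to\log\sin r$ for $0<r\le\pi/2$. Put
$\alpha_c=-\log\sin h$. \citet[Section~3]{bs} show that the thresholds for
retaining all patterns and a typical pattern are $\alpha_c/2$ and $\alpha_c$.
Define $\Sigma_1=\alpha$ and, for $k\ge2$,
\begin{equation}
 \Sigma_k=k\alpha+\frac12\log\bigl(k\cos^2h_k\bigr)
 +\frac{k-1}2\log\frac{k\sin^2h_k}{k-1},\qquad
 h_k=\min\{h,\arccos k^{-1/2}\}.
 \label{eq:sigma}
\end{equation}
If $\alpha<\alpha_c$, then $\Sigma_k\to-\infty$, and we put
$\Sigma=\max_k\Sigma_k$.

\begin{theorem}[Emergent capacity]\label{thm:count}
Let $x$ be a test point and fix $0<\theta\le\pi/2$.

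\textbf{Below capacity.} Let $\alpha<\alpha_c$ and fix $k$. With probability
tending to one, the number of memories of order $k$ in $B_\theta(x)$ is
$\exp\{m(\Sigma_k+\log\sin\theta+o(1))\}$ if $\Sigma_k+\log\sin\theta>0$, and
is zero if $\Sigma_k+\log\sin\theta<0$. Moreover, in probability,
\begin{equation}
 \frac1m\log N_\tot\to\Sigma,\qquad
 d(x,\Mem)\to\theta_*:=\arcsin e^{-\Sigma}.
 \label{eq:below}
\end{equation}

\textbf{Above capacity.} Let $\alpha>\alpha_c$. With probability tending to
one, no pattern is retained and
\begin{equation}
 \log N_\tot=\frac m2\log\bigl(Np_m(h)\bigr)+O(m)
 =\frac{\alpha-\alpha_c}2\,m^2+o(m^2).
 \label{eq:above}
\end{equation}
The same estimate holds for the number of memories in $B_\theta(x)$.
\end{theorem}

\paragraph{Why the covering is optimal.}
For $\theta<\theta_*$, the $\theta$-neighborhood of any $e^{m\Sigma+o(m)}$
points has measure at most $e^{m(\Sigma+\log\sin\theta)+o(m)}\to0$. This is the
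covering bound of rate--distortion theory \citep{shannon,wyner}, and
\eqref{eq:below} attains it. The memories are built from only $N$ patterns, yet
they approximate a fresh sample as well as $N_\tot$ independent samples would.

\paragraph{Emergence with every pattern retained.}
Here $\rho=\arcsin e^{-\alpha}$. Fix $\tau=\alpha/\alpha_c<1$ and let
$h\uparrow\pi/2$. Then $\cos^2\rho/\cos^2h\to\tau$ and
$\cos h_-/\cos h\to1$, so Theorem~\ref{thm:pyth} gives
\[
 \cos^2\theta_*\to\tau,\qquad \Sigma\to-\tfrac12\log(1-\tau).
\]
Take $\tau$ just below $1/2$. A sample of arbitrarily small exponential rate is
then stored in full and creates $2^{m/2}$ memories, up to an arbitrarily small
loss in the exponent. A fresh sample is nearly $90^\circ$ from every pattern
and about $45^\circ$ from a memory. The bounded Poisson count is therefore
specific to fixed dimension.

\paragraph{The approach to capacity.}
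For fixed $h$ and $\alpha\uparrow\alpha_c$, the maximum in~\eqref{eq:sigma}
occurs at $k\sim1/(2(\alpha_c-\alpha))$, and
\[
 \Sigma=\frac12\log\frac{\cot^2h}{2(\alpha_c-\alpha)}+o(1),\qquad
 \theta_*\sim\sqrt{2(\alpha_c-\alpha)}\,\tan h .
\]
The error thus falls continuously to zero at the load where typical patterns
stop being retained.

\section{Summary and limitations}

In the memorization regime, emergent memories bring a test point with many
near-equidistant neighbors closer to the memory by a Pythagorean amount,
whatever the data law. This makes exact storage compatible with recovery of an
unknown clean support. On spheres the memories can be counted at every
noncritical load, and below capacity they cover the data optimally.

The results locate memories, but do not say that mean shift of radius $h$
reaches them from the test point, where the active set is usually empty.
Theorem~\ref{thm:knn} reaches them by nearest-neighbor averaging. We prove no
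lower bound on the basins of emergent memories, and we recover supports rather
than densities. Small error requires $h$ to be tuned close to the
nearest-neighbor distance, and our proof gives no explicit value for $K$ in
Theorem~\ref{thm:pyth}. The critical load $\alpha=\alpha_c$ and the
volume-corrected energy of \citet{bs} are not treated.

\begin{thebibliography}{99}\small
\bibitem[Afsari(2011)]{afsari} B.~Afsari. Riemannian $L^p$ center of mass:
existence, uniqueness, and convexity. \emph{Proc. Amer. Math. Soc.} 139, 2011.
\bibitem[Amit et~al.(1985)]{amit} D.~Amit, H.~Gutfreund, and H.~Sompolinsky.
Spin-glass models of neural networks. \emph{Phys. Rev. A} 32, 1985.
\bibitem[Balasubramanian and Shi(2026)]{bs} K.~Balasubramanian and Z.~Shi.
Intrinsic associative memory on Riemannian manifolds: curvature, capacity, and
emergent modes. arXiv:2609.35948.
\bibitem[Bartlett et~al.(2020)]{bartlett} P.~Bartlett, P.~Long, G.~Lugosi, and
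A.~Tsigler. Benign overfitting in linear regression. \emph{PNAS} 117, 2020.
\bibitem[Brunel and Sucheston(1974)]{brunel} A.~Brunel and L.~Sucheston. On
B-convex Banach spaces. \emph{Math. Systems Theory} 7, 1974.
\bibitem[Demircigil et~al.(2017)]{demircigil} M.~Demircigil, J.~Heusel,
M.~L\"owe, S.~Upgang, and F.~Vermet. On a model of associative memory with huge
storage capacity. \emph{J. Stat. Phys.} 168, 2017.
\bibitem[El~Karoui(2010)]{elkaroui} N.~El~Karoui. On information plus noise
kernel random matrices. \emph{Ann. Statist.} 38, 2010.
\bibitem[Gayrard(2025)]{gayrard} V.~Gayrard. Mixed memories in Hopfield
networks. arXiv:2504.04879.
\bibitem[Geman and Horowitz(1980)]{geman} D.~Geman and J.~Horowitz. Occupation
densities. \emph{Ann. Probab.} 8, 1980.
\bibitem[Hall et~al.(2005)]{hall} P.~Hall, J.~S. Marron, and A.~Neeman.
Geometric representation of high dimension, low sample size data.
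\emph{J. R. Stat. Soc. B} 67, 2005.
\bibitem[Hoover et~al.(2025)]{hoover} B.~Hoover, Z.~Shi, K.~Balasubramanian,
D.~Krotov, and P.~Ram. Dense associative memory with Epanechnikov energy.
\emph{NeurIPS}, 2025. arXiv:2506.10801.
\bibitem[Kalaj et~al.(2024)]{kalaj} S.~Kalaj et~al. Random features Hopfield
networks generalize retrieval to previously unseen examples. arXiv:2407.05658.
\bibitem[Karcher(1977)]{karcher} H.~Karcher. Riemannian center of mass and
mollifier smoothing. \emph{Comm. Pure Appl. Math.} 30, 1977.
\bibitem[Krotov and Hopfield(2016)]{krotov} D.~Krotov and J.~Hopfield. Dense
associative memory for pattern recognition. \emph{NeurIPS}, 2016.
\bibitem[Lucas and Krotov(2026)]{lucas} A.~Lucas and D.~Krotov.
Sample-efficient learning with dense associative memories. arXiv:2610.27384.
\bibitem[Lucibello and M\'ezard(2024)]{lucibello} C.~Lucibello and M.~M\'ezard.
Exponential capacity of dense associative memories. \emph{Phys. Rev. Lett.}
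132, 2024.
\bibitem[Muirhead(1982)]{muirhead} R.~Muirhead. \emph{Aspects of Multivariate
Statistical Theory}. Wiley, 1982.
\bibitem[Negri et~al.(2023)]{negri} M.~Negri et~al. Storage and learning phase
transitions in the random-features Hopfield model. arXiv:2303.16880.
\bibitem[Petrova et~al.(2026)]{petrova} T.~Petrova, E.~Polyachenko, and
R.~State. Geometric entropy and retrieval phase transitions in continuous
thermal dense associative memory. arXiv:2604.07401.
\bibitem[Pham et~al.(2025)]{pham} B.~Pham et~al. Memorization to
generalization: emergence of diffusion models from associative memory.
Preprint, 2025.
\bibitem[Ramsauer et~al.(2021)]{ramsauer} H.~Ramsauer et~al. Hopfield networks
is all you need. \emph{ICLR}, 2021.
\bibitem[Shannon(1959)]{shannon} C.~Shannon. Coding theorems for a discrete
source with a fidelity criterion. \emph{IRE Nat. Conv. Rec.}, 1959.
\bibitem[Subbarao and Meer(2009)]{subbarao} R.~Subbarao and P.~Meer. Nonlinear
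mean shift over Riemannian manifolds. \emph{Int. J. Comput. Vis.} 84, 2009.
\bibitem[Venkataramanan et~al.(2014)]{sparc} R.~Venkataramanan, A.~Joseph, and
S.~Tatikonda. Lossy compression via sparse linear regression: performance under
minimum-distance encoding. \emph{IEEE Trans. Inform. Theory} 60, 2014.
\bibitem[Wyner(1967)]{wyner} A.~Wyner. Random packings and coverings of the
unit $n$-sphere. \emph{Bell Syst. Tech. J.} 46, 1967.
\end{thebibliography}

\appendix
\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\section{Extended related work and positioning}\label{app:related}

\paragraph{Epanechnikov memory.}
The energy and the description of its minima as subset means are due to
\citet{hoover}. They bound the number of emergent memories from above for
random patterns and find its order for a grid. The intrinsic model, its balance
equation, the storage thresholds, and a designed simplex realizing every subset
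are due to \citet{bs}. The margin $h^2/k$ in that simplex is the one we
exploit. Our contribution is to show that random data of any law supply this
geometry in the memorization regime, and to relate the resulting memories to
test points. \citet{petrova} study retrieval of stored patterns at positive
temperature and identify the load at which other patterns enter the kernel
support.

\paragraph{Mixture states and generalization.}
Mixture states go back to \citet{amit}, and \citet{gayrard} constructs families
of them rigorously. \citet{negri} and \citet{kalaj} use statistical-physics
calculations and simulations to find attractors at hidden features and at
unseen examples in a random-features model. \citet{pham} connect spurious
states with generalization in diffusion models. \citet{lucas} prove that
polynomial dense memories learn the unseen codewords of random parity-check
codes. Their conclusions are stronger than ours for that data model, which is
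matched to the energy. We know of no earlier counterpart of
Theorems~\ref{thm:knn} and~\ref{thm:pyth} for arbitrary data laws.

\paragraph{High-dimensional geometry.}
High-dimensional noise is known to arrange samples near a regular simplex
\citep{hall} and to shift their squared distances by a constant
\citep{elkaroui}. These effects underlie Theorem~\ref{thm:noisy}, which is an
analogue for memories of benign overfitting in regression \citep{bartlett}. Our
estimates for means follow \citet{karcher}. The extraction of homogeneous
subconfigurations by Ramsey's theorem is a standard device \citep{brunel}.

\paragraph{Coding and counting.}
Sparse sums of Gaussian vectors can attain the rate--distortion bound
\citep{sparc}, and our second-moment argument below capacity is in that spirit.
Here the admissible subsets are selected by the energy rather than by a code
designer. Above capacity we use the classical occupation-measure approach to
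level sets \citep{geman}, with a local limit theorem in growing dimension.

\section{Local geometric estimates}\label{app:geometry}

Under Assumption~\ref{ass}, write $a=0.95$ and $b=1.05$. Since
$\grad q_p(y)=-\log_yp$, Taylor's formula gives
\begin{equation}
 a\norm w^2\le d(\exp_yw,p)^2-d(y,p)^2+2\ip{\log_yp}{w}\le b\norm w^2
 \label{eq:taylor}
\end{equation}
whenever the geodesic $\exp_y(sw)$, $0\le s\le1$, stays in $B_{4h}(p)$.

\begin{lemma}[Means and self-attraction]\label{lem:mean}
Suppose Assumption~\ref{ass} holds, and let $I$ index $n\ge1$ patterns in
$B_{1.01h}(x)$. Then $F_I$ has a unique global minimizer $c_I$, this is its
only critical point in $B_{2.1h}(x)$, and
\begin{equation}
 d(x,c_I)\le\frac1{an}\Bigl\lVert\sum_{j\in I}\log_xX_j\Bigr\rVert.
 \label{eq:meandist}
\end{equation}
If also $X_i\in B_{1.01h}(x)$ with $i\notin I$, and
$r=d(X_i,c_{I\cup\{i\}})$, then
\begin{equation}
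 d(c_I,c_{I\cup\{i\}})\le\frac r{an},\qquad
 d(X_i,c_I)^2\ge\Bigl(1+\frac2{bn}\Bigr)r^2.
 \label{eq:self}
\end{equation}
\end{lemma}

\begin{proof}
Let $T=\sum_{j\in I}\log_xX_j$. Along a unit-speed geodesic from $x$, the
derivative of $F_I$ at time $s\le2.1h$ is at least $ans-\norm T$. So every
critical point in $B_{2.1h}(x)$ is within $\norm T/(an)<1.07h$ of $x$. Outside
$B_{2.02h}(x)$ we have $F_I>F_I(x)$. Hence a global minimizer exists and is one
of these critical points. A minimizing geodesic between two points of
$B_{1.07h}(x)$ stays within $3.15h$ of each of the patterns. Thus $F_I$ is
strictly convex along it, which gives uniqueness.

Let $c=c_{I\cup\{i\}}$, and let $v\in T_c\M$ be the final velocity of the
geodesic that runs from $c_I$ to $c$ in unit time. Integrating $\Hess F_I$ in a
parallel frame gives $\grad F_I(c)=Hv$, where $H$ is symmetric with spectrum in
$[an,bn]$. Since $c$ is critical for $F_I+q_{X_i}$, we also have
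$\grad F_I(c)=w:=\log_cX_i$. Therefore $\norm v\le r/(an)$ and
$\ip wv=\ip w{H^{-1}w}\ge r^2/(bn)$. Finally $c_I=\exp_c(-v)$, so
\eqref{eq:taylor} gives $d(X_i,c_I)^2\ge r^2+2\ip wv$.
\end{proof}

\begin{lemma}[High order requires mass]\label{lem:net}
For each $\eps>0$ there is $C_\eps$ such that, for any law $\nu$ on $S^m$ and
any $p>0$,
\[
 \P\bigl\{\text{some $y$ has }|A(y)|\ge k\text{ and }
 \nu(B_{h+2\eps}(y))\le p\bigr\}\le C_\eps^m(Np)^k.
\]
\end{lemma}

\begin{proof}
Take an $\eps$-net of size at most $C_\eps^m$. A net point $y'$ within $\eps$
of such a $y$ satisfies
$B_h(y)\subseteq B_{h+\eps}(y')\subseteq B_{h+2\eps}(y)$. The middle ball has
mass at most $p$ and contains $k$ patterns. For a fixed $y'$ this has
probability at most $(Np)^k$.
\end{proof}

\section{Proof of distribution-free emergence}\label{app:knn}

\begin{proof}[Proof of Theorem~\ref{thm:knn}]
Rescale so that $h=1$. Put $n=k-1$ and $t=1/(10\sqrt k)$, so that $R^2=1+t^2$
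and $R\le1.0025$. Write $v_i=\log_xX_i$ for $i\in\mathcal P$.

Give the patterns independent uniform labels in $[0,1]$. For (a), rank
$\mathcal P$ by distance to $x$, with ties broken by label. For (b), rank it by
label alone. In both cases let $A$ be its first $k$ members. We show that
\begin{equation}
 \P\{|\mathcal P|\ge k\text{ and $A$ is not successful}\}\le4NQ(h).
 \label{eq:fail}
\end{equation}
With the first ranking this is (a). With the second, $A$ is a uniform
$k$-subset of $\mathcal P$ given the patterns. Then~\eqref{eq:fail} bounds the
expected fraction of unsuccessful subsets, and Markov's inequality gives (b).

\paragraph{Four tests for each pattern.}
For $i\le N$, let $I_i$ and $J_i$ be the first $k-1$ and the first $k$ members
of $\mathcal P\setminus\{i\}$. Let $e_i$ and $f_i$ be unit vectors in the
directions of $T_i=\sum_{j\in I_i}v_j$ and $\log_xc_{I_i}$, using a fixed unit
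vector for the direction of zero. The test points for $i$ are
\[
 \exp_x(te_i),\qquad\exp_x(-te_i),\qquad\exp_x(-tf_i),\qquad c_{J_i}.
\]
A test is omitted if $\mathcal P\setminus\{i\}$ is too small to define it. The
test points depend only on the other patterns and their labels. So, outside an
event of probability at most $4NQ(h)$, every $X_i$ is at distance greater than
one from each of its test points. Assume this, and assume $|\mathcal P|\ge k$.

If $i\notin A$, then $J_i=A$, and so $d(X_i,c_A)>1$. If $i\in A$, then
$I_i=A\setminus\{i\}$. For $e\in\{e_i,-e_i,-f_i\}$, \eqref{eq:taylor} gives
\begin{equation}
 1<\norm{v_i}^2-2t\ip{v_i}e+bt^2,
 \qquad\text{hence}\qquad
 \ip{v_i}e\le\delta:=\frac{(1+b)t}2=\frac{0.1025}{\sqrt k}.
 \label{eq:tests}
\end{equation}
In particular, $|\ip{v_i}{T_i}|\le\delta\norm{T_i}$.

\paragraph{The sums are short.}
Let $T=\sum_{j\in A}v_j$ and $W=\max_{i\in A}\norm{T_i}$. Since $T=v_j+T_j$ for
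every $j\in A$, we have, for $i\in A$,
\begin{align*}
 \norm T^2&=\sum_{j\in A}\bigl(\norm{v_j}^2+\ip{v_j}{T_j}\bigr),\\
 \norm{T_i}^2&=\sum_{j\in A\setminus\{i\}}
 \bigl(\norm{v_j}^2+\ip{v_j}{T_j}\bigr)-\ip{v_i}{T_i}.
\end{align*}
The second identity gives $W^2\le nR^2+k\delta W$. As $k\le2n$, it follows that
$W\le R\sqrt n+k\delta\le1.15\sqrt n$. The first identity then gives
$\norm T^2\le k(R^2+\delta W)\le1.13k$. By~\eqref{eq:meandist},
\[
 d(x,c_A)\le1.2/\sqrt k,\qquad \theta_i:=d(x,c_{I_i})\le1.22/\sqrt n
 \quad(i\in A).
\]

\paragraph{Every member is active.}
For $i\in A$ we have $c_{I_i}=\exp_x(\theta_if_i)$. By~\eqref{eq:taylor} and
the test in direction $-f_i$,
\[
 d(X_i,c_{I_i})^2\le R^2+2\delta\theta_i+b\theta_i^2
 \le1+\frac{0.01+0.26+1.57}n<1+\frac2{bn},
\]
because $2/b>1.9$. Now~\eqref{eq:self} yields $d(X_i,c_A)<1$. Thus $c_A$
satisfies~\eqref{eq:memory} with active set $A$.

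Averaging the first inequality in~\eqref{eq:tests} over $e=\pm e_i$ gives
$\norm{v_i}^2\ge1-bt^2$, so $\norm{v_i}\ge1-bt^2$. Hence
$d(X_i,c_A)\ge1-bt^2-1.2/\sqrt k\ge1-1.3/\sqrt k$ for $i\in A$. This
proves~\eqref{eq:fail}.

\paragraph{The converse.}
Let $c$ be a memory with $d(x,c)\le h$. The vectors $\log_cX_i$, $i\in A(c)$,
sum to zero, so one of them has nonnegative inner product with $\log_cx$. For
that $i$, \eqref{eq:taylor} gives
$\rho_1(x)^2\le d(x,X_i)^2\le h^2+b\,d(x,c)^2$. This is (c).
\end{proof}

\section{Proof of the Pythagorean law}\label{app:pyth}

Finitely many points of $B_\rho(x)$ have a unique intrinsic mean in $\R^m$ and
$\mathbb H^m$, and also in $S^m$ when $\rho<\pi/2$ \citep{karcher,afsari}. By
uniqueness, the mean is continuous in the points and is fixed by every isometry
that permutes them. Using reflections, it lies in every complete totally
geodesic subspace that contains them.

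\begin{lemma}[Regular simplices]\label{lem:simplex}
Fix $t>0$. Suppose that for every $j$ there are, in some dimension, $j$ points
of a ball $B_\rho(x)$ with all mutual distances equal to $t$. Then there is
$s\in(0,\rho]$ with $\sn^2s=2\sn^2(t/2)$. The mean $c$ of any such $j$ points
is at the same distance $r_j<s$ from each of them, and
\[
 \sn^2r_j=(1-1/j)\sn^2s,\qquad d(x,c)\le\ell(\rho,r_j).
\]
The distance from $c$ to a further point at distance $t$ from all $j$ points
tends to $s$ as $j\to\infty$.
\end{lemma}

\begin{proof}
On the sphere, let $\bar\xi$ be the linear average of the $j$ unit vectors.
Then $\ip x{\bar\xi}\ge\cos\rho>0$, and symmetry gives
$c=\bar\xi/\lVert\bar\xi\rVert$. Thus
\[
 \cos^2r_j=\lVert\bar\xi\rVert^2=1-(1-1/j)(1-\cos t),\qquad
 \cos d(x,c)\cos r_j=\ip x{\bar\xi}\ge\cos\rho .
\]
So $r_j\le\rho$ and $d(x,c)\le\ell(\rho,r_j)$. The radii increase strictly to a
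limit $s\le\rho$ with $\cos^2s=\cos t$. The cosine of the distance from $c$ to
a further point is $\cos t/\cos r_j$, which tends to $\cos s$.

In the hyperboloid model the same calculation holds with $\cosh$ in place of
$\cos$, and gives $\cosh d(x,c)\cosh r_j\le\cosh\rho$. In $\R^m$ we have
$r_j^2=(1-1/j)t^2/2$. The average squared distance from $x$ to the points is
$d(x,c)^2+r_j^2\le\rho^2$, and a further point is at squared distance
$(1+1/j)t^2/2$ from $c$.
\end{proof}

\begin{lemma}[A self-consistent subset]\label{lem:ramsey}
In the setting of Theorem~\ref{thm:pyth}, there is $K$, independent of the
dimension, with the following property. Let $\xi_1,\ldots,\xi_K\in B_\rho(x)$
satisfy $d(\xi_i,c_I)>h$ for all nonempty $I\subseteq\{1,\ldots,K\}$ and all
$i\notin I$. Then some set $A$ with $|A|\ge1/u$ satisfies
\[
 \max_{i\in A}d(\xi_i,c_A)<h,\qquad d(x,c_A)<\ell(\rho,h_-)+\eps.
\]
\end{lemma}

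\begin{proof}
Suppose there are counterexamples of every size. A subfamily of a
counterexample is again a counterexample. Color each pair by its distance,
rounded to a multiple of $1/n$. Ramsey's theorem gives, for each $n$, a
counterexample of size $n$ whose mutual distances are all within $1/n$ of one
number $t_n$. Pass to a subsequence with $t_n\to t$. Taking $I$ to be a
singleton shows that $t\ge h$.

For fixed $j$, the point $x$ and the first $j$ points can be placed
isometrically in the $j$-dimensional space of curvature $\kappa$, with $x$ at a
fixed origin. This preserves their means. Every subsequential limit is a
regular simplex of edge $t$ in $B_\rho(x)$, so Lemma~\ref{lem:simplex} applies.
The hypothesis $d(\xi_{j+1},c_{\{1,\ldots,j\}})>h$ passes to the limit as a
weak inequality. Letting $j\to\infty$ gives $s\ge h$.

We choose $k\ge1/u$ with $h_-\le r_k<h$. If $s=h$, any $k\ge1/u^2$ works. If
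$s>h$, let $k$ be the largest integer with $r_k<h$; it exists because $r_1=0$
and $r_j\to s$. Since $r_{k+1}\ge h$,
\[
 (1+1/k)\sn^2h\le\sn^2s\le\sn^2\rho=(1+u)\sn^2h .
\]
Hence $k\ge1/u$ and $\sn^2r_k\ge(1-1/k^2)\sn^2h\ge\sn^2h_-$.

The limiting $k$-point simplex has radius $r_k<h$, and its mean is within
$\ell(\rho,r_k)\le\ell(\rho,h_-)$ of $x$. By continuity, the first $k$ points
of some counterexample satisfy the conclusion, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pyth}]
Let $c$ be a memory and $\theta=d(x,c)$. On the sphere we may assume
$\theta<\pi/2$. By~\eqref{eq:memory}, some active $i$ has
$\ip{\log_cX_i}{\log_cx}\ge0$. By the law of cosines, $d(x,X_i)$ is at most the
hypotenuse of a right triangle with legs $\theta$ and $h$. This proves (a).

For (b), take $K$ from Lemma~\ref{lem:ramsey}. For each $i$, list in order of
index the first $K$ patterns other than $X_i$ that lie in $B_\rho(x)$, or all
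of them if there are fewer. The means of the nonempty subsets of this list are
independent of $X_i$. So, outside an event of probability at most $2^KNQ(h)$,
every $X_i$ is at distance greater than $h$ from all the means of its list.

Assume this, assume $\rho_K(x)\le\rho$, and let $J$ index the first $K$
patterns in $B_\rho(x)$. If $\varnothing\ne I\subseteq J$ and $i\notin I$, then
$I$ is contained in the list for $i$, so $d(X_i,c_I)>h$.
Lemma~\ref{lem:ramsey} now provides $A\subseteq J$ whose members are all active
at $c_A$. Every other pattern is farther than $h$ from $c_A$, so $c_A$ is the
required memory.

Finally, $\sn^2\ell(\rho,r)=(\sn^2\rho-\sn^2r)/(1-\kappa\sn^2r)$. Replacing
$r=h$ by $r=h_-$ multiplies the numerator by $1+u$ and the denominator by at
least $1-u^2$. The quotient therefore grows by a factor of at most $1/(1-u)$.
\end{proof}

\section{Proofs of exact storage with vanishing error}\label{app:storage}

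\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
Put $L=2000k$, $\eps=1/L$, and $r=\sigma/(50\sqrt k)\le\sigma\sqrt\eps$. Then
$h^2=(1-10\eps)\sigma^2$ and $\sigma\le1.002h$. The mass hypothesis forces
$N\ge Ck$.

\paragraph{One inequality.}
Call $y$ \emph{good for $i$} if $d(Z_i,y)>4h$ or
$|\ip{V_i}{\log_{Z_i}y}|\le\sqrt\eps\,\sigma\,d(Z_i,y)$. By~\eqref{eq:noise},
a point independent of $(Z_i,V_i)$ fails to be good with probability at most
$2e^{-D\eps/2}$. Suppose that $y$ is good for $i$ and that
\begin{equation}
 \bigl|\norm{V_i}^2-\sigma^2\bigr|\le\eps\sigma^2.
 \label{eq:length}
\end{equation}
We claim that
\begin{equation}
 d(X_i,y)\le2.5\sigma\quad\Longrightarrow\quad
 d(X_i,y)^2\ge(1-4\eps)\sigma^2+\tfrac12d(Z_i,y)^2.
 \label{eq:star}
\end{equation}
Indeed, $\theta=d(Z_i,y)\le3.51\sigma<4h$. The geodesic from $Z_i$ to $y$ stays
within $(\norm{V_i}+d(X_i,y)+\theta)/2<4h$ of $X_i$. So~\eqref{eq:taylor} gives
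$d(X_i,y)^2\ge(1-\eps)\sigma^2-2\sqrt\eps\,\sigma\theta+a\theta^2$. The claim
follows from $2\sqrt\eps\,\sigma\theta\le3\eps\sigma^2+\theta^2/3$.

Since $(1-4\eps)\sigma^2>h^2$, applying~\eqref{eq:star} to a fixed $y$ gives
$Q(h)\le2e^{-D\eps^2/8}+2e^{-D\eps/2}\le N^{-5}$ when $C$ is large.

\paragraph{The good event.}
Let $\mathcal N$ be a maximal subset of $\mathcal Z$ with mutual distances
greater than $2r$. The balls $B_r(z)$, $z\in\mathcal N$, are disjoint and have
mass at least $1/N$, so $|\mathcal N|\le N$. Every point of $\mathcal Z$ is
within $2r$ of $\mathcal N$. We require the following.
\begin{enumerate}[label=(\roman*),noitemsep]
\item Inequality~\eqref{eq:length} holds for all $i$.
\item For each $i$, these points are good for $i$: the points of $\mathcal N$;
the $Z_j$ with $j\ne i$; and the means $c_I$, where $i\notin I$,
$1\le|I|\le L$, and the patterns of $I$ lie in some ball of radius $1.01h$.
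The last class includes each $X_j$ with $j\ne i$.
\item Each $B_r(z)$, $z\in\mathcal N$, contains at least $2k$ of the $Z_i$.
\item The conclusion of Theorem~\ref{thm:knn}(b) holds at each
$z\in\mathcal N$.
\end{enumerate}
The respective failure probabilities are at most $2Ne^{-D\eps^2/8}$,
$2N(2N+N^L)e^{-D\eps/2}$, $Ne^{-C(k+\log N)/8}$, and $8N^2Q(h)$; the third is
Chernoff's bound. Since $D\ge Ck^2\log N$, their sum is at most $1/N$ for a
large absolute constant $C$. Assume (i)--(iv).

\paragraph{Storage.}
By~\eqref{eq:length} and~\eqref{eq:star},
$d(X_i,Z_j)^2\ge(1-4\eps)\sigma^2$ for all $i$ and $j$. Every point of
$\mathcal Z$ is within $3r$ of some $Z_j$, which proves (b). Applying
\eqref{eq:star} with $y=X_j$ gives
$d(X_i,X_j)^2\ge\frac32(1-4\eps)\sigma^2>(1.2\sigma)^2$ for $i\ne j$. So every
point of $B_{\sigma/5}(X_i)$ has active set $\{i\}$, which proves (a).

\paragraph{Every clean point is near a memory.}
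If $z\in\mathcal N$ and $Z_i\in B_r(z)$, then~\eqref{eq:taylor} gives
\[
 d(X_i,z)^2\le(1+\eps+2\eps+b\eps)\sigma^2
 \le(1-10\eps)(1+20\eps)\sigma^2=h^2\bigl(1+\tfrac1{100k}\bigr).
\]
Hence the set $\mathcal P$ at $z$ has at least $2k$ members. By (iv), at least
$\frac12\binom{2k}k\ge2^{k-1}$ memories of order $k$ lie within
$1.2h/\sqrt k$ of $z$. They are distinct because their active sets differ.
Adding $2r$ proves (c).

\paragraph{Every memory of high order is near a clean point.}
Suppose the patterns of $I\cup\{i\}$ lie in a ball of radius $h$, where
$i\notin I$ and $1\le n=|I|\le L$. Suppose also that
$d(X_i,c_{I\cup\{i\}})<h$. By~\eqref{eq:self},
$d(X_i,c_I)\le h(1+1/(an))\le2.5\sigma$, and so
$d(X_i,c_I)^2\le h^2(1+3.3/n)$. Then~\eqref{eq:star} gives
\begin{equation}
 \tfrac12d(Z_i,c_I)^2\le(3.3/n-6\eps)\sigma^2.
 \label{eq:precision}
\end{equation}
This is impossible for $n=L$. If $L+1$ patterns were active at a common point,
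then one of them would be at distance less than $h$ from their mean, since the
mean minimizes the sum of squared distances. So every active set has at most
$L$ members.

Let $c$ be a memory of order $j$, with $2\le j\le L$, and let $i\in A(c)$. By
Lemma~\ref{lem:mean}, $c=c_{A(c)}$. Using~\eqref{eq:self} and
\eqref{eq:precision} with $I=A(c)\setminus\{i\}$,
\[
 d(c,Z_i)\le\frac{\sigma}{a(j-1)}+\sigma\sqrt{\frac{6.6}{j-1}}
 \le\frac{6\sigma}{\sqrt j}.
\]
A memory of order one is a pattern $X_i$, and is within $1.01\sigma$ of $Z_i$.
Since every $Z_i$ lies in $\mathcal Z$ almost surely, (d) follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:binary}]
Let $\tanh t=\cos\rho$ and $\psi(z)=\log\cosh(tz)$, so that
$\alpha=t\cos\rho-\psi(1)$. The function $\psi'(z)/z$ has negative derivative
on $(0,\infty)$. Hence, on $z\ge0$, the function
$\psi(1)+\frac12\psi'(1)(z^2-1)-\psi(z)$ is positive except for a
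nondegenerate minimum at $z=1$. It also grows quadratically. So for some $c>0$
and all real $z$,
\[
 \psi(z)\le\psi(1)+\tfrac12\psi'(1)(z^2-1)-c(|z|-1)^2.
\]
Write $y\in S^{n-1}$ as $(z_1,\ldots,z_n)/\sqrt n$. Its Euclidean distance
$e(y)$ from $\mathcal C$ satisfies $e(y)^2=n^{-1}\sum_j(|z_j|-1)^2$. Chernoff's
bound with parameter $t$ gives
\begin{equation}
 \nu(B_r(y))\le\exp\bigl\{-n\bigl[\alpha+t(\cos r-\cos\rho)+c\,e(y)^2\bigr]\bigr\}.
 \label{eq:chernoff}
\end{equation}
Thus $NQ(h)$ is exponentially small for every fixed $h<\rho$. Markov's
inequality gives the retention claim.

If $d(y,\mathcal C)>\gamma$, then $e(y)\ge\gamma/2$. Choose $\eps>0$ with
$2t\eps\le c\gamma^2/8$. By~\eqref{eq:chernoff}, every such $y$ has
$N\nu(B_{\rho+2\eps}(y))\le e^{-nc\gamma^2/8+o(n)}$. Lemma~\ref{lem:net} gives
$k$, independent of $h<\rho$, such that with probability tending to one no such
$y$ has $k$ active patterns.

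For a vertex $x$, Cram\'er's theorem gives
$n^{-1}\log\nu(B_r(x))\to-\mathcal I(\cos r)$ for $0<r<\pi/2$. So
$\rho_K(x)\to\rho$ in probability for each fixed $K$. Apply
Theorem~\ref{thm:pyth}(b) with radius $2\rho-h$ in place of $\rho$. As
$h\uparrow\rho$, both $u$ and $\ell(2\rho-h,h_-)$ tend to zero. Hence, for $h$
close enough to $\rho$, we have $\P\{d(x,\Mem_k)\le\gamma\}\to1$. These
probabilities are the same for all vertices, and Markov's inequality completes
the proof.
\end{proof}

\section{Counting memories below capacity}\label{app:below}

For fixed $j$, the off-diagonal entries of the Gram matrix $G$ of $j$
independent uniform points on $S^m$ have density
\begin{equation}
 C_{m,j}(\det G)^{(m-j)/2}
 \label{eq:gram}
\end{equation}
on the set where $G\succ0$ \citep[Section~5.1]{muirhead}. This set is bounded
and the maximum of $\det G$ on it is one, so $\log C_{m,j}=o(m)$. By rotation
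invariance, the formula remains valid if one of the points is fixed.

\begin{proof}[Proof of Theorem~\ref{thm:count}, below capacity]
Choose $\eps>0$ with $h+2\eps<\pi/2$ and $\alpha+\log\sin(h+2\eps)<0$. By
Lemma~\ref{lem:net}, there is a constant $k_0$ such that all memories have
order below $k_0$ with probability tending to one.

\paragraph{Upper bound.}
Let $k\ge2$. By strict convexity on the intersection of the supports, each
subset is the active set of at most one memory. If $X_1,\ldots,X_k$ are active
at a common point, then $\norm{\sum_{i\le k}X_i}\ge k\cos h$. Their Gram matrix
thus has trace $k$ and top eigenvalue
$y\ge\max\{1,k\cos^2h\}=k\cos^2h_k$. By the arithmetic--geometric mean
inequality, its determinant is at most $y((k-y)/(k-1))^{k-1}$, which is
decreasing on $[1,k]$. By~\eqref{eq:gram}, the expected number of memories of
order $k$ is at most $e^{m\Sigma_k+o(m)}$. For $k=1$ this is immediate.

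By rotation invariance, the expected number in $B_\theta(x)$ is smaller by the
factor $p_m(\theta)$. Markov's inequality gives the upper bounds on both
counts.

\paragraph{Lower bound.}
Suppose $\Sigma_k+\log\sin\theta>0$. For $k=1$, the number of patterns in
$B_\theta(x)$ is binomial with exponentially large mean $Np_m(\theta)$. Given
its position, each is isolated with probability at least $1-Np_m(h)\to1$, and
the claim follows.

Let $k\ge2$, and take $r<h_k$ and $\theta'<\theta$. Consider a regular simplex
with $k$ vertices, spherical radius $r$, and center $c$. Add the point
$x=c\cos\theta'+e\sin\theta'$, where the unit vector $e$ is orthogonal to all
the vertices. Distinct vertices have inner product $1-w$, where
$w=k\sin^2r/(k-1)$. Each vertex has inner product $z=\cos\theta'\cos r$ with
$x$. Let $\Gamma_j$ be the Gram matrix of $x$ and $j$ vertices. A Schur
complement gives
\[
 \det\Gamma_j=w^{j-1}\bigl(w+j(1-w-z^2)\bigr),\qquad
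 \det\Gamma_k=w^{k-1}k\cos^2r\sin^2\theta'.
\]
Put $\varphi(j)=j\alpha+\frac12\log\det\Gamma_j$. As $r\uparrow h_k$ and
$\theta'\uparrow\theta$, we have $\varphi(k)\to\Sigma_k+\log\sin\theta$, so we
may assume $\varphi(k)>0$. The displayed formula extends $\varphi$ to a concave
function on $[0,k]$ with $\varphi(0)=0$. Therefore
\begin{equation}
 \varphi(j)\ge j\varphi(k)/k>0,\qquad 1\le j\le k.
 \label{eq:concave}
\end{equation}

Let $Y$ count the $k$-subsets of the sample whose Gram matrix together with the
test point is entrywise within $\delta$ of $\Gamma_k$. For small $\delta$,
\eqref{eq:gram} gives $\E Y=e^{m(\varphi(k)+O(\delta))+o(m)}$. Condition on $j$
members whose Gram matrix with the test point is within $\delta$ of $\Gamma_j$.
By rotation invariance, the conditional density of the remaining entries is a
ratio of two densities~\eqref{eq:gram}. So the other $k-j$ members complete a
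counted subset with probability at most
$(\det\Gamma_k/\det\Gamma_j)^{m/2}e^{O(\delta)m+o(m)}$. Disjoint subsets are
independent. Summing over pairs of subsets with $j$ common members gives
\[
 \frac{\E Y^2}{(\E Y)^2}\le1+\sum_{j=1}^ke^{-m(\varphi(j)-O(\delta))+o(m)}.
\]
By~\eqref{eq:concave}, $Y/\E Y\to1$ in probability when $\delta$ is small.

The distances among the test point, a subset $A$, and its mean $c_A$ are
continuous functions of the Gram matrix near $\Gamma_k$, independent of $m$.
So for small $\delta$, every counted subset has $c_A\in B_\theta(x)$ and all
its members active at $c_A$. Given the subset, another pattern lies in
$B_h(c_A)$ with probability at most $Np_m(h)\to0$. By Markov's inequality, only
$o(\E Y)$ counted subsets are lost in this way. The others give distinct
memories of order $k$. Letting $\delta\downarrow0$, and then $r\uparrow h_k$
and $\theta'\uparrow\theta$, proves the lower bound.

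\paragraph{Conclusion.}
Sum the upper bounds over $k<k_0$, and use the lower bound at a maximizing $k$
with $\theta=\pi/2$. This gives $m^{-1}\log N_\tot\to\Sigma$. The same bounds
show that, with probability tending to one, $B_\theta(x)$ contains a memory if
$\theta>\theta_*$ and contains none if $\theta<\theta_*$.
\end{proof}

\section{Counting memories above capacity}\label{app:above}

\begin{lemma}[Local limit theorem in growing dimension]\label{lem:llt}
Fix $c,C>0$. Let $W$ be a random vector in $\R^p$ with $\norm W\le2$, mean
$\bar w$, and covariance $\mathsf C$. Suppose its density is at most $e^{p^2}$,
and that $\ip We$ has density at most $Cp$ for every unit vector $e$. For
$n\ge e^{cp}$, the density at $y$ of a sum of $n$ independent copies of $W$ is
\[
 (2\pi n)^{-p/2}(\det\mathsf C)^{-1/2}
 \Bigl[\exp\Bigl(-\tfrac1{2n}\ip{y-n\bar w}{\mathsf C^{-1}(y-n\bar w)}\Bigr)
 +o(1)\Bigr],
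\]
uniformly in $y$, $n$, and $W$ as $p\to\infty$.
\end{lemma}

\begin{proof}
Let $\phi$ be the characteristic function of $W-\bar w$, and put
$t_0=n^{-2/5}$. The hypotheses give
$c'p^{-2}I\preceq\mathsf C\preceq4I$. By Fourier inversion, it suffices to show
that $\int|\phi(t)^n-e^{-n\ip t{\mathsf Ct}/2}|\,dt=o(\mathcal J)$, where
$\mathcal J=\int e^{-n\ip t{\mathsf Ct}/2}\,dt\ge n^{-p/2}$.

For $\norm t\le t_0$, Taylor's formula gives
$\phi(t)^n=e^{-n\ip t{\mathsf Ct}/2}(1+O(n^{-1/5}))$. By Markov's inequality,
the region $\norm t>t_0$ carries a fraction at most
$\operatorname{tr}(\mathsf C^{-1})/(nt_0^2)=O(p^3n^{-1/5})$ of $\mathcal J$.

It remains to bound $\int_{\norm t>t_0}|\phi|^n$. Let $s=\norm t$ and
$\gamma\le1$. For any phase $\omega$, the set of $y\in[-4,4]$ with $sy-\omega$
within $\gamma$ of $2\pi\mathbb Z$ has length at most $6\gamma/\min\{s,1\}$.
Take $\gamma=\min\{s,1\}/(12Cp)$. Then $\ip{W-\bar w}{t/s}$ avoids this set
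with probability at least $1/2$, so $|\phi(t)|\le(1+\cos\gamma)/2$. By
Plancherel's theorem, $\int|\phi|^2\le(2\pi)^pe^{p^2}$. Hence
\[
 \int_{\norm t>t_0}|\phi|^n\le
 (2\pi)^p\exp\bigl(p^2-c''n^{1/5}/p^2\bigr)=o(n^{-p/2}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}, above capacity]
Constants may depend on $h$, $\alpha$, and $\theta$. Put
\[
 \lambda=Np_m(h)=e^{m(\alpha-\alpha_c)+o(m)},\qquad
 G(y)=\sum_{i\in A(y)}\log_yX_i .
\]
We estimate the measure of the set on which $G$ is small, and then convert this
measure into a count.

\paragraph{Caps and occupation numbers.}
The distance from a uniform point to a fixed point has density proportional to
$\sin^{m-1}s$ and at most $\sqrt m\,s^{m-1}$. We have
$\sin(r-t)\le e^{-t\cot h}\sin r$ for $0\le t\le r\le h$, and
$\int_0^h\sin^{m-1}r\,dr\ge m^{-1}\sin^mh$. It follows that
\begin{align}
 p_m(h-t)&\le e^{-(m-1)t\cot h}\,p_m(h), &&0\le t\le h,\label{eq:inner}\\
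 p_m(h+t)-p_m(h-t)&\le Cmt\,p_m(h), &&0\le t\le1/m.\label{eq:shell}
\end{align}
If a fixed region contains $\bar n\ge\lambda^{1/4}$ patterns in expectation,
then it contains $\bar n(1+O(m^{-2}))$ of them except with probability
$\exp(-e^{cm})$. All probabilities compared below are at least $e^{-O(m^2)}$,
so we absorb these exceptions without further comment. Apply this to the caps
of radii $h\pm2m^{-2}$ about the points of an $m^{-2}$-net of size
$e^{O(m\log m)}$. By~\eqref{eq:shell}, with probability tending to one,
\begin{equation}
 \lambda/2\le|A(y)|\le2\lambda\qquad\text{for all }y\in S^m.
 \label{eq:occupancy}
\end{equation}
Every pattern then has an active neighbor. By absolute continuity, almost
surely no such pattern satisfies~\eqref{eq:memory}, so none is retained.

\paragraph{One point.}
Let $W=\log_yX$ with $X$ uniform on $B_h(y)$. This vector is rotation
invariant, with covariance $vI$ where $v\asymp1/m$. Its density is at most
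$e^{O(m\log m)}$, and its one-dimensional marginals have density at most
$\sqrt m\,\E\norm W^{-1}\le C\sqrt m$. So Lemma~\ref{lem:llt} applies. Let
$\eta=m^{-2}$ and $\mathcal E_y=\{\norm{G(y)}\le\eta\}$, and let $\omega_m$ be
the volume of the unit ball of $\R^m$. Conditioning on $|A(y)|$ gives
\begin{equation}
 P_0:=\P(\mathcal E_y)=(1+o(1))\,\omega_m\eta^m(2\pi\lambda v)^{-m/2}
 =e^{O(m)}\bigl(\eta/\sqrt\lambda\bigr)^m.
 \label{eq:onepoint}
\end{equation}
Similarly, for every $t>0$,
\begin{equation}
 \P\{\norm{G(y)}\le t,\ \lambda/2\le|A(y)|\le2\lambda\}
 \le C^m\bigl(t/\sqrt\lambda\bigr)^m.
 \label{eq:smallball}
\end{equation}

\paragraph{Upper bound.}
On $B_h(p)$ we have $(h\cot h)g\preceq\Hess q_p\preceq g$. Fix the sample, and
consider the finitely many memories whose order lies in $[\lambda/2,2\lambda]$.
For small $t$, the balls of radius $t/(2\lambda)$ about them are disjoint. On
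each ball the active set is constant and $\norm G\le t$, and each has measure
at least $(ct/\lambda)^m$. Integrate~\eqref{eq:smallball} over $y$, divide by
$(ct/\lambda)^m$, and let $t\downarrow0$. By Fatou's lemma, the expected number
of these memories is at most $C^m\lambda^{m/2}$. Markov's inequality
and~\eqref{eq:occupancy} give the upper bound in~\eqref{eq:above}.

\paragraph{Two distant points.}
Fix $0<\eps<1$ and let $s=d(y,y')\ge\eps$. The set $B_h(y)\cap B_h(y')$ lies in
$\{\xi:\ip\xi{y+y'}\ge2\cos h\}$, and $\norm{y+y'}\le2\cos(\eps/2)$. Its measure
is therefore at most $e^{-c(\eps)m}p_m(h)$. Conditioning $X$ to avoid this set
at most doubles the density bounds for $W$. It changes the covariance by an
exponentially small amount, and so changes its determinant by a factor
$1+o(1)$.

Condition on the patterns in the intersection, and on which indices fall in
$B_h(y)\setminus B_h(y')$ and in $B_h(y')\setminus B_h(y)$. The contributions
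of these two regions to $G(y)$ and to $G(y')$ are then independent. By
Lemma~\ref{lem:llt}, each has density at most
$(1+o(1))(2\pi\lambda v)^{-m/2}$. So, uniformly for $s\ge\eps$,
\begin{equation}
 \P(\mathcal E_y\cap\mathcal E_{y'})\le(1+o(1))P_0^2.
 \label{eq:far}
\end{equation}

\paragraph{Two nearby points.}
Let $\lambda^{-2/3}\le s\le1$ and write $y'=\exp_y(se)$ with $\norm e=1$. Put
$c_1=\frac14\sin(h/2)$ and
\[
 \Omega=\Bigl\{\exp_y(rf):\ \norm f=1,\quad
 h-\frac{c_1s}{\sqrt m}<r<h,\quad
 -\frac12\le\ip fe\le-\frac1{\sqrt m}\Bigr\}.
\]
For $\xi\in\Omega$ and large $m$, the law of cosines gives
\[
 \cos d(\xi,y')\le\cos r-\frac{\sin r\sin s}{\sqrt m}
 \le\cos h+\frac{c_1s}{\sqrt m}-\frac{2c_1s}{\sqrt m}<\cos h .
\]
Thus $\Omega\subseteq B_h(y)\setminus B_h(y')$. The angular condition has
probability bounded below. By~\eqref{eq:inner}, the radial condition keeps a
fraction at least $cs$ of the cap. So $\Omega$ contains at least $c\lambda s$
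patterns, up to a negligible exception.

For $X$ uniform on $\Omega$, the projection of $\log_yX$ onto $e^\perp$ is
rotation invariant in $\R^{m-1}$. Its length lies in $[h/2,2]$, and its density
is at most $e^{O(m\log m)}$. Hence its marginals have density at most
$C\sqrt m$, its covariance is at least $h^2I/(4m)$, and Lemma~\ref{lem:llt}
applies. Condition on which indices fall in $\Omega$ and on all the other
patterns. This determines $\mathcal E_{y'}$. The event $\mathcal E_y$ requires
the sum of the projections to lie in a given ball of radius $\eta$, which has
conditional probability at most $(C\eta/\sqrt{\lambda s})^{m-1}$. Since
$\sqrt\lambda/\eta=e^{O(m)}$, \eqref{eq:onepoint} gives
\begin{equation}
 \P(\mathcal E_y\cap\mathcal E_{y'})\le C^ms^{-(m-1)/2}P_0^2,
 \label{eq:near}
\end{equation}
with $C$ independent of $\eps$.

\paragraph{Concentration of the occupied measure.}
Let $U=B_{\theta/2}(x)$, so that $\nu(U)\ge c^m$. Put
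$Y=\nu\{y\in U:\norm{G(y)}\le\eta\}$, so that $\E Y=\nu(U)P_0$. Use
\eqref{eq:far} for $s\ge\eps$, \eqref{eq:near} for $\lambda^{-2/3}\le s<\eps$,
and the trivial bound $P_0$ for smaller $s$. This gives
\[
 \frac{\E Y^2}{(\E Y)^2}\le1+o(1)
 +\frac{C^m\sqrt m}{\nu(U)}\int_0^\eps s^{(m-1)/2}\,ds
 +\frac{\lambda^{-2m/3}}{\nu(U)P_0}.
\]
The integral term tends to zero if $\eps$ is a small enough constant. The last
term is $e^{O(m\log m)}\lambda^{-m/6}$ and also tends to zero. So $Y/\E Y\to1$
in probability.

\paragraph{From measure to memories.}
Put $\delta=4\eta/(\lambda h\cot h)$. Call $y$ \emph{exposed} if
$|d(y,X_i)-h|\le\delta$ for some $i$. Take a union bound over $i$,
use~\eqref{eq:shell}, and apply Lemma~\ref{lem:llt} to the other $N-1$
patterns. This gives
\[
 \P(\mathcal E_y\text{ and $y$ is exposed})\le Cm\delta\lambda\,P_0=O(P_0/m).
\]
So with probability tending to one, \eqref{eq:occupancy} holds and the
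unexposed points $y\in U$ with $\norm{G(y)}\le\eta$ have measure at least
$\nu(U)P_0/2$.

For such a $y$, the active set equals $A=A(y)$ throughout $B_\delta(y)$, and no
support boundary meets this ball. On the boundary of the ball, the outward
derivative of $F_A$ is at least $-\eta+(\lambda/2)(h\cot h)\delta=\eta>0$.
Hence $F_A$ has an interior minimum, which is a memory. The $\delta$-balls
about the memories in $B_\theta(x)$ therefore cover measure at least
$\nu(U)P_0/2$. Each has measure at most $\delta^m$, so the number of these
memories is at least
\[
 \frac{\nu(U)P_0}{2\delta^m}
 \ge c^m\Bigl(\frac{\eta}{\sqrt\lambda}\cdot\frac\lambda\eta\Bigr)^m
 =c^m\lambda^{m/2}.
\]
This proves the lower bound in~\eqref{eq:above}, for $B_\theta(x)$ and hence
for the whole sphere.
\end{proof}

\end{document}
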